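# Denoising via the Coding Rate Gradient: When Is Compression Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

White-box transformers rest on the claim that the gradient of the coding rate denoises tokens lying near a union of subspaces. Yu et al. (2024) support this claim with a perturbation bound for orthogonal subspaces, few independent tokens and coarse quantization. We determine when the claim holds. For $n$ tokens near $K$ orthogonal $p$-dimensional subspaces of $\mathbb R^d$, we compute the angle between the gradient and the score at every token, uniformly in the noise level $\sigma$ and the compression parameter $\beta$. For $\sigma\le1$ and $\log(nd)=o(p)$, this angle vanishes if and only if
$$n/d\to0,\qquad \beta\sigma\to\infty,\qquad \min\{n/p,\ p/n,\ \beta\sigma^2/K\}\to0 .$$
The second condition excludes the whole range of the earlier theorem. We also strengthen that theorem in its own norm, removing its factors of $K$ and its restrictions on $\beta$ and $\sigma$. At small noise, one step leaves a fraction $\min\{n/d,1\}$ of the off-subspace noise energy of balanced classes, and no number of steps does better. Finally, we prove denoising guarantees for long sequences of correlated tokens and, after a necessary change of codebook, for non-orthogonal subspaces.

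## 1 Introduction

### 1.1 The Compression–Denoising Problem

A transformer refines a set of tokens layer by layer, and one would like to know what each layer computes. The CRATE architecture of Yu et al. (2024) offers an answer. Its attention block approximates a gradient step on the *coding rate* of the tokens $Z=[z_1,\dots,z_n]\in\mathbb R^{d\times n}$ against a codebook of orthonormal bases $U_1,\dots,U_K\in\mathbb R^{d\times p}$:
$$R^c(Z\mid U)=\frac12\sum_{k=1}^K\log\det\big(I+\beta\,(U_k^*Z)^*U_k^*Z\big).$$
Here $\beta=p/(n\varepsilon^2)$, where $\varepsilon$ is the quantization precision. With $\lambda=1/\beta$, the gradient is
$$\nabla R^c=\sum_kU_k\,\psi(U_k^*Z),\qquad \psi(Y)=Y(\lambda I+Y^*Y)^{-1}=(\lambda I+YY^*)^{-1}Y,$$
and a step of size $\eta$ gives $Z^+=Z-\eta\nabla R^c$.

**The signal model.** Unless stated otherwise, we use the model of Yu et al. (2024). The subspaces are mutually orthogonal, $K\ge2$, $d=Kp$, and
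$$z_i=U_{s_i}\alpha_i+\delta_i,\qquad s_i\sim\mathrm{Unif}[K],\quad \alpha_i\sim\mathcal N(0,I_p/p),\quad \delta_i\sim\mathcal N(0,\sigma^2I_d/d),\tag{1}$$
with all variables independent. In matrix form, $Z=X+\Delta$.

For a $d\times n$ matrix $B$, let $B_\parallel$ have columns $U_{s_i}U_{s_i}^*b_i$, and let $B_\perp=B-B_\parallel$. Thus $Z_\parallel$ projects each token onto its own subspace, and $Z_\perp=\Delta_\perp$ is the noise this projection removes. If $q$ is the density of a token, the optimal denoiser moves $z_i$ along the score $\nabla\log q(z_i)$. The link between white-box transformers and diffusion models therefore depends on one question:

> *When does the negative compression gradient point along the score, or towards the nearest subspace?*

### 1.2 Review of Existing Guarantees

**Perturbation bounds for the compression gradient.** The main theorem of Yu et al. (2024, Section 3.2 and Appendix B.3), which also appears in Pai et al. (2024), assumes
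$$d\ge Cn,\quad n\ge p\ge K,\quad n/K\ge C\sqrt{n\log n},\quad \varepsilon\le1,\quad\sigma\le1,\quad\beta\sigma\le c .$$
In our notation, it states that with high probability
$$\|\nabla R^c-N\|\le CK\Big(\sqrt{n/d}+\sigma+\sqrt K\beta\sigma^2+\beta^2\sigma^2\Big),\qquad N=\frac{X}{1+\lambda}+(\lambda I+XX^*)^{-1}\Delta_\perp .\tag{2}$$
Its informal version says that $-\nabla_{z_i}R^c$ points towards the nearest subspace. Correlated tokens and non-orthogonal subspaces are discussed there without proof. *We strengthen (2) and find the exact conditions under which the informal version is true.*

**Softmax attention as a denoiser.** Wang et al. (2025) show that a thresholded softmax surrogate for the gradient raises the signal-to-noise ratio geometrically, for orthogonal subspaces and $\sigma^2/K\lesssim(\log n)/p$; see also Buchanan et al. (2026). Hu et al. (2024) observe that the surrogate used in CRATE can increase $R^c$. Li et al. (2026) prove that a trained attention layer approaches the Bayes risk for mixtures with separated means. These results concern other operators, and they neither imply ours nor follow from ours. *We study the gradient itself, and show what it cannot do as well as what it can.*

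**Matrix shrinkage and random matrices.** Within one head, a compression step is a ridge version of the estimator of Efron and Morris (1972), and hence a singular value shrinker (Gavish and Donoho, 2017). Yuasa and Kubokawa (2019) study this ridge version. Their asymptotic results assume a well-conditioned covariance and a fixed aspect ratio, which rules out $\sigma\to0$.

The fixed point we use is the classical one for sample covariance matrices (Silverstein and Bai, 1995). Non-asymptotic forms are due to Cheng and Montanari (2022) and Misiakiewicz and Saeed (2024). Wang, Zavatone-Veth and Pehlevan (2026) interpret it as a renormalized noise level for linear denoisers. *We borrow this interpretation and the standard leave-one-out method, and prove the version we need.*

### 1.3 Goals and Contributions

**A complete description of one step.** The compression gradient is, up to scale, a score at an inflated noise level plus an orthogonal error of explicit size. This gives necessary and sufficient conditions for compression to agree with denoising.

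**Limits and extensions.** The requirement $n\ll d$ comes from a symmetry shared by all coding rate objectives. It disappears when the tokens have low-rank correlations. Orthogonality is essential if the subspaces serve as their own codebook, but it can be dropped if one compresses against their complements.

**Outline of the paper:**

- Section 2 gives the alignment law, the resulting characterization, and the stronger form of (2).
- Section 3 gives the lower bounds and the two extensions.
- Appendices A and B contain the proofs. Appendix C states the standard inequalities (F1)–(F4) that they use.

## 2 Exact Alignment via an Effective Noise Level

**Notation.** The letters $C,c$ denote positive universal constants that may change between occurrences. We write $a=(1\pm\xi)b$ for $|a-b|\le\xi b$, and $\cos(u,v)=\langle u,v\rangle/(\|u\|\|v\|)$. Matrix norms are operator norms unless marked $F$. Let $J_k=\{i:s_i=k\}$, $n_k=|J_k|$ and $A_k=[\alpha_i]_{i\in J_k}$. Put
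$$\tau=\sigma^2/K,\qquad\rho=n/d,\qquad Y_k=U_k^*Z,\qquad g_i=\nabla_{z_i}R^c(Z\mid U).$$

### 2.1 The Compression Gradient as an Inflated Score

Let $\kappa>0$ be the solution of
$$\frac\lambda\kappa+\rho\,\big(u_1+(K-1)u_0\big)=1,\qquad u_1=\frac{1+\tau}{1+\tau+\kappa},\quad u_0=\frac{\tau}{\tau+\kappa}.\tag{3}$$
It exists and is unique, because the left side decreases from $\infty$ to $0$. Define
$$\theta=1-\rho\,\big(u_1^2+(K-1)u_0^2\big)\in(0,1),\qquad h_i=\big(U_{s_i}U_{s_i}^*+(\tau+\kappa)I\big)^{-1}z_i .$$
The vector $-p\,h_i$ is the score of the token's own Gaussian component, with $\sigma^2$ raised to $\sigma^2+K\kappa$.

**Theorem 1 (Informal version of Theorem 9 in Appendix A.1).** *For all $n,p,K,\sigma,\beta$, with high probability, every token satisfies*
$$\cos^2(g_i,v)=\theta\cos^2(h_i,v)+O\big((\log(nd)/p)^{1/4}\big)$$
*for all nonzero $v\in\mathrm{span}\{U_kU_k^*z_i:k\in[K]\}$.*

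This span contains the score. It also contains the residual $r_i$, defined as $z_i$ minus its projection onto the nearest subspace. To evaluate the two angles, define $\omega(x)\in(0,\pi/2)$ for $x\ge0$ by
$$\tan\omega(x)=\frac{\tau+x}{1+\tau+x}\sqrt{\frac{1+\tau}{(K-1)\tau}} .$$

**Corollary 2 (When compression is denoising).** *Consider any sequence of parameters with $0<\sigma\le1$ and $\log(nd)=o(p)$. Uniformly in $i$,*
$$\begin{aligned}\cos\big(-g_i,\nabla\log q(z_i)\big)&=\sqrt\theta\,\cos\big(\omega(\kappa)-\omega(0)\big)+o_P(1),\\ \cos(g_i,r_i)&=\sqrt\theta\,\cos\omega(\kappa)+o_P(1).\end{aligned}\tag{4}$$

*(a) The first cosine tends to $1$ in probability if and only if*
$$n/d\to0,\qquad\beta\sigma\to\infty,\qquad\min\{n/p,\ p/n,\ \beta\sigma^2/K\}\to0.\tag{5}$$

*(b) The second tends to $1$ in probability if and only if (5) holds and $\sigma/K\to0$.*

*(c) Suppose $\sigma\to0$ and $n/d\to\rho_0<\infty$. For every choice of $\beta$, both squared cosines are at most $(1-\rho_0)_++o_P(1)$. Equality holds when $\sigma^{-1}\ll\beta\ll\sigma^{-2}$.*

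**Remark 3 (The earlier parameter range).** The hypothesis $\beta\sigma\le c$ of (2) is incompatible with (5). Yu et al. (2024) illustrate their theorem with $\beta\approx\sigma^{-1/2}$. For this choice $\kappa\ge\lambda\gg\sigma$, so both cosines in (4) tend to *zero* as $\sigma\to0$. This does not contradict (2). It means that the shrinkage term $X/(1+\lambda)$ in $N$ outweighs the denoising term.

### 2.2 One Compression Step as a Projection

The next result extends the operator norm bound to the range that (5) requires.

**Theorem 4.** *Let $n/K\le t\le cp$, and let $\sigma,\beta>0$ be arbitrary. With probability at least $1-CKe^{-t}$,*
$$\|\nabla R^c-N\|\le C\Big(\sqrt{t/p}+\sigma+\beta^2\sigma^3\,\frac{n+p}{d}\Big),\tag{6}$$
*and the step with $\eta=1/\beta$ satisfies*
$$\|Z^+-Z_\parallel\|\le C\Big(\sigma\sqrt{t/p}+\frac{1+\sigma}{\beta}+\beta\sigma^3\,\frac{n+p}d\Big).\tag{7}$$

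**Remark 5 (Comparison with the earlier bound).** Take $t=n/K$, so that $t/p=n/d$. Then (6) implies (2) under the hypotheses $n\le cd$ and $\sigma\le1$ alone. The factor $K$ is gone, and the term $\beta^2\sigma^2$ gains a further factor $\sigma(n+p)/d$. For $\sigma\le1$ and $\beta=\sigma^{-3/2}$, (7) gives
$$\|Z^+-Z_\parallel\|\le C\sigma\big(\sqrt{n/d}+\sqrt\sigma\big).$$
The distance to the true projection is then a vanishing fraction of the noise level as $n/d$ and $\sigma$ tend to zero.

## 3 Limits and Extensions via the Geometry of Tokens

### 3.1 A Barrier from Rotational Symmetry

Could another objective, or more steps, remove the error $\sqrt{n/d}$? Consider the spaces
$$\mathcal G(Z)=\{MZ:M=M^*\},\qquad\mathcal S(Z)=\Big\{\sum_kU_kM_kY_k:M_k=M_k^*\Big\}\subseteq\mathcal G(Z).$$

The space $\mathcal G(Z)$ contains every single gradient step on a differentiable function of $ZZ^*$. This includes $R^c$ with any codebook, and the full rate reduction $\frac12\log\det(I+\alpha ZZ^*)-R^c$.

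The space $\mathcal S(Z)$ contains the output of any number of gradient steps on $R^c(\cdot\mid U)$, with arbitrary data-dependent step sizes and precisions. Indeed, each step multiplies $Y_k$ on the left by a matrix function of $Y_kY_k^*$, and such maps are closed under composition.

Distances below are in Frobenius norm, and $P_X$ is the projection onto the column space of $X$.

**Theorem 6.** *(a) For all $n,p,K,\sigma$,*
$$\mathbb E\,\mathrm{dist}^2\big(Z_\parallel,\mathcal G(Z)\big)\ge\frac{n-1}{(1+\sigma^2)(n+6d)}\;\mathbb E\|Z_\perp\|_F^2 .$$

*(b) Fix the dimensions and labels, write $\Delta=\sigma\Xi$, and take $\beta=\sigma^{-3/2}$ and $\eta=1/\beta$. Almost surely,*
$$\lim_{\sigma\to0}\frac{\|Z^+-Z_\parallel\|_F}{\sigma}=\lim_{\sigma\to0}\frac{\mathrm{dist}(Z_\parallel,\mathcal S(Z))}{\sigma}=\|P_X\Xi_\perp\|_F .$$
*The mean square of the limit is $d^{-1}\sum_k(n-n_k)\min\{n_k,p\}$. For equal class sizes, this is $\min\{n/d,1\}\,\mathbb E\|\Xi_\perp\|_F^2$.*

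At small noise, one step is therefore as good as the best sequence of steps, realization by realization. Part (b) is exact in finite dimensions. At the CRATE-Base sizes $n=196$ and $d=768$, with nearly equal classes, about a quarter of the off-subspace noise energy survives.

Yu et al. (2024) remark without proof that a step on the full rate reduction denoises perfectly. By (a), for bounded $\sigma$, such a step can reproduce the projection only in the limit $n/d\to0$.

### 3.2 Long Sequences of Correlated Tokens

The barrier uses the independence of the tokens. Keep the orthogonal codebook and the noise, but now let
$$U_k^*X=p^{-1/2}\,\Gamma_k\Sigma_k^{1/2},$$
where the $\Gamma_k\in\mathbb R^{p\times n}$ are independent standard Gaussian matrices and the $\Sigma_k\succeq0$ are fixed $n\times n$ matrices. If $\Sigma_k$ is supported on $J_k\times J_k$, each clean token lies in its own subspace, and $\Sigma_k$ records the correlations within class $k$.

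**Theorem 7.** *Suppose every $\Sigma_k$ has rank at most $m$. Let $t\ge\log(2nd)$, and suppose $\nu:=m/p+p/n+\sqrt{t/p}\le c$. For any $\sigma>0$, take $0<\lambda\le n\tau/p$ and $\eta=\lambda+n\tau/p$. With probability at least $1-Ce^{-t}$,*
$$\big\|Z^+-\mathbb E[X\mid Z]\big\|_F^2\le C\nu\,n\sigma^2 .$$

Here $n\sigma^2$ is the expected noise energy. No condition is placed on the nonzero eigenvalues of $\Sigma_k$, and $n$ may far exceed $d$. The step does not use the $\Sigma_k$, although the posterior mean does.

### 3.3 Non-Orthogonal Subspaces via Complementary Codebooks

We return to the tokens (1), but allow any $K\ge2$ subspaces of dimension $p<d$. In particular, $Kp$ may exceed $d$. Let $V_k$ be an orthonormal basis of the orthogonal complement of $U_k$.

**Theorem 8.** *(a) Fix the dimensions and the subspaces, and suppose every $U_k^*U_l$ is invertible. For every choice $\beta=\beta(\sigma)$ and every $i$,*
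$$\limsup_{\sigma\to0}\ \mathbb E\cos^2\big(g_i,(Z_\perp)_i\big)\le\frac1{d-p}.$$

*(b) Let $\mu,\sigma\in(0,1]$, and suppose one of the following holds:*

- *(i) $[U_1,\dots,U_K]^*[U_1,\dots,U_K]\succeq\mu I$, and $n\le cKp$;*
- *(ii) $\|U_k^*U_l\|_F^2\le(1-\mu)p$ for all $k\ne l$, and $n\le c\mu p$.*

*Take $\beta=\sigma^{-3/2}$ and $Z^+=Z-\beta^{-1}\nabla R^c(Z\mid V)$. With probability at least $1-CKe^{-c\mu p}$ over the labels and $X$,*
$$\mathbb E_\Delta\|Z^+-Z_\parallel\|_F^2\le C\Big(\frac nd+\frac{K^2\sigma}{\mu^2}\Big)\,n\sigma^2 .$$

The hypothesis of (a) holds for generic perturbations of an orthogonal arrangement, however small. At vanishing noise, the usual gradient is then no better aligned than a random direction in the normal space. The reason is that a head removes small noise only where its clean input has a kernel. Part (b) gives each class a head that annihilates it. Case (ii) allows the subspaces to intersect.

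## 4 Conclusions and Open Directions

We have computed the angle between compression and denoising in the model of Yu et al. (2024) and characterized when it vanishes. Agreement needs finer quantization than was previously analyzed, and fewer independent tokens than dimensions. Low-rank correlations remove the second requirement, and complementary codebooks remove the need for orthogonality.

Our results concern Gaussian tokens and exact gradients. They do not cover the softmax surrogate, normalization or sparsification blocks of a trained network, nor codebooks that change between layers. We do not claim that the exponent $1/4$ in Theorem 1 or the factor $K^2/\mu^2$ in Theorem 8 is optimal. It would also be useful to know whether heads of dimension $O(p)$ suffice when $Kp\gg d$.

# Appendix

## A Technical Details for Section 2

### A.1 Companion to Section 2.1

Let $\mathcal V_i=\mathrm{span}\{U_kU_k^*z_i:k\in[K]\}$, and let $P_{\mathcal V_i}$ be the projection onto it.

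**Theorem 9.** *Let $t\ge\log(2nd)$ and $\zeta=\sqrt{t/p}$. For all $n,p,K$ and $\sigma,\beta>0$, the following holds with probability at least $1-Ce^{-t}$. For every $i$ and every nonzero $v\in\mathcal V_i$,*
$$\big|\cos^2(g_i,v)-\theta\cos^2(h_i,v)\big|\le C\min\{\zeta/\theta,\ \sqrt\zeta\}.\tag{8}$$
*If also $\zeta\le c_0\theta^2$, where $c_0\in(0,1)$ is universal, then with $\xi=C\zeta/\theta^2$,*
$$\|P_{\mathcal V_i}g_i-h_i\|\le\xi\|h_i\|,\qquad\|g_i\|^2=(1\pm\xi)\,\|h_i\|^2/\theta.\tag{9}$$

*Proof.* Given the labels, the columns $y_{ki}$ of $Y_k$ are independent with law $\mathcal N(0,D_{ki}I/p)$, where $D_{ki}=\tau+\mathbf 1\{s_i=k\}$. Write $\psi_{ki}=U_k^*g_i$ for the columns of $\psi(Y_k)$. Assume first that $\zeta\le c_0\theta^2$.

**Random class sizes.** Define
$$F_k(x)=\frac\lambda x+\frac1p\sum_i\frac{D_{ki}}{D_{ki}+x},\qquad\Theta_k(x)=-xF_k'(x)=\frac\lambda x+\frac1p\sum_i\frac{D_{ki}\,x}{(D_{ki}+x)^2}.$$
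Let $\kappa_k$ solve $F_k(\kappa_k)=1$, and put $\theta_k=\Theta_k(\kappa_k)$. These are the parameters of Lemma 10 below for head $k$.

Replacing $n_k$ by $n/K$ turns $F_k(\kappa)$ into $1$ and $\Theta_k(\kappa)$ into $\theta$. At $x=\kappa$, every term of the two sums lies in $[0,u_1]$, and $\rho u_1\le1$ by (3). By (F3), with probability at least $1-2Ke^{-2t}$, for all $k$,
$$|F_k(\kappa)-1|+|\Theta_k(\kappa)-\theta|\le\frac{2u_1|n_k-n/K|}p\le Cu_1\big(\zeta\sqrt\rho+\zeta^2\big)\le C\zeta .$$
Every term of $\Theta_k$ changes by at most a factor $e^{|s|}$ when $x$ is multiplied by $e^s$. Hence $\frac{d}{ds}F_k(e^s\kappa)=-\Theta_k(e^s\kappa)\le-\theta/6$ for $|s|\le1$. It follows that
$$\kappa_k=(1\pm C\zeta/\theta)\,\kappa,\qquad\theta_k=(1\pm C\zeta/\theta)\,\theta .$$

**Combining the heads.** Lemma 10 and a union bound give, for all $k$ and $i$,
$$\langle\psi_{ki},y_{ki}\rangle=(1\pm\xi)\frac{\|y_{ki}\|^2}{\kappa+D_{ki}},\qquad\|\psi_{ki}\|^2=(1\pm\xi)\frac{\|y_{ki}\|^2}{\theta(\kappa+D_{ki})^2}.\tag{10}$$
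The failure probability is at most $CnKe^{-2t}\le Ce^{-t}$. The vectors $U_ky_{ki}$ form an orthogonal basis of $\mathcal V_i$, and $U_k^*h_i=y_{ki}/(\kappa+D_{ki})$. So (10) gives (9). Since $\langle g_i,v\rangle=\langle P_{\mathcal V_i}g_i,v\rangle$, the left side of (8) is at most $C\theta\xi\le C\zeta/\theta\le C\sqrt\zeta$.

**The degenerate case.** Now suppose $\theta<\theta_0:=\sqrt{\zeta/c_0}$. The minimum in (8) is at least $c_0\theta_0$, so it suffices to prove $\cos^2(g_i,v)\le2\theta_0$. We may assume $\theta_0<1$.

As a function of $\lambda$, the number $\theta$ is continuous, and it tends to $1$ as $\lambda\to\infty$ because $\kappa\ge\lambda$. Choose $\lambda'>\lambda$ at which it equals $\theta_0$. Applying (10) at $\lambda'$ gives $\cos^2(\psi_{ki},y_{ki})\le2\theta_0$ there, for all $k$ and $i$.

This cosine is nondecreasing in $\lambda$. To see this, put $y=y_{ki}$, $Q=(\lambda I+\sum_{j\ne i}y_{kj}y_{kj}^*)^{-1}$ and $a_\ell=y^*Q^\ell y$. By Sherman–Morrison, $\psi_{ki}$ is a positive multiple of $Qy$, so the squared cosine is $a_1^2/(a_0a_2)$. Its logarithmic derivative in $\lambda$ is $2(a_3/a_2-a_2/a_1)$, which is nonnegative by Cauchy–Schwarz.

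The bound therefore holds at $\lambda$ too. Summing over the heads gives $\|P_{\mathcal V_i}g_i\|^2\le2\theta_0\|g_i\|^2$. ∎

*Proof of Corollary 2.* Choose $t\ge\log(2nd)$ with $t\to\infty$ and $t=o(p)$. By (F2), with probability tending to one, $\|y_{ki}\|^2=(1\pm C\zeta)D_{ki}$ for all $k,i$. Since $\tau\le1/2$, this gives $\|y_{s_ii}\|^2-\|y_{ki}\|^2\ge1/2$ for $k\ne s_i$. In particular, $r_i=(Z_\perp)_i$.

**The two angles.** Differentiating the mixture density gives
$$-\nabla\log q(z_i)=p\sum_k\pi_k\,(U_kU_k^*+\tau I)^{-1}z_i,\qquad\pi_k\propto\exp\frac{p\|y_{ki}\|^2}{2\tau(1+\tau)},\quad\sum_k\pi_k=1 .$$
We have $1-\pi_{s_i}\le Ke^{-p/(6\tau)}$. So this vector equals $p(U_{s_i}U_{s_i}^*+\tau I)^{-1}z_i$ up to a relative error of at most $K\tau^{-1}e^{-p/(6\tau)}=o(1)$.

For $x\ge0$,
$$\big(U_{s_i}U_{s_i}^*+(\tau+x)I\big)^{-1}z_i=\frac{(Z_\parallel)_i}{1+\tau+x}+\frac{r_i}{\tau+x},$$
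and this vector makes the angle $\omega(x)+O(\zeta)$ with $r_i$, within a plane that does not depend on $x$.

Both $r_i$ and $-\nabla\log q(z_i)$ are nonnegative combinations of the $U_ky_{ki}$, and $\langle\psi_{ki},y_{ki}\rangle>0$. Both cosines in (4) are therefore nonnegative, and (8) gives (4).

**Parts (a) and (b).** We have $\tan\omega(0)\le1$, $\tan\omega(0)\asymp\sigma/K$, and
$$\tan\omega(\kappa)-\tan\omega(0)=\frac{\kappa}{(1+\tau+\kappa)\sqrt{(1+\tau)(K-1)\tau}}\asymp\frac{\min\{1,\kappa\}}\sigma .\tag{11}$$
So the first cosine tends to $1$ exactly when $\theta\to1$ and $\kappa/\sigma\to0$. The second does so exactly when, in addition, $\sigma/K\to0$. It remains to show that $\theta\to1$ and $\kappa/\sigma\to0$ together are equivalent to (5).

Put $\chi=(K-1)\rho\asymp n/p$. Equation (3) gives $\kappa\ge\lambda$, $\chi u_0\le1$ and $u_0\le\min\{1,\beta\tau\}$. Also $1\le\lambda/\kappa+\rho+\chi\tau/\kappa$. Hence
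$$\chi u_0^2\le\min\{\chi,1/\chi,\beta\tau\},\qquad(1-\rho)\kappa\le\lambda+\chi\tau\le\lambda+\rho\sigma^2 .\tag{12}$$
If (5) holds, then (12) gives $\kappa/\sigma\to0$ and $1-\theta\le\rho+\chi u_0^2\to0$.

Conversely, suppose $\theta\to1$ and $\kappa/\sigma\to0$. Then $\beta\sigma\ge\sigma/\kappa\to\infty$. Also $u_1\to1$, which forces $\rho\to0$. Suppose $\min\{\chi,1/\chi,\beta\tau\}\ge b>0$ along a subsequence. Then (12) eventually gives $\kappa/\tau\le4/b$, so $1-\theta\ge\chi u_0^2\ge b/(1+4/b)^2$. This is a contradiction.

**Part (c).** Pass to a subsequence on which $\kappa$ converges in $[0,\infty]$. If the limit is positive, then (11) gives $\omega(\kappa)\to\pi/2$, while $\omega(0)\to0$, so both cosines tend to zero. If the limit is zero, then $\theta\le1-\rho u_1^2\to1-\rho_0$. This proves the upper bound, and also equality when $\rho_0\ge1$.

If $\rho_0<1$ and $\sigma^{-1}\ll\beta\ll\sigma^{-2}$, then (12) gives $\kappa=o(\sigma)$ and $\chi u_0^2\to0$. Hence $\omega(\kappa)\to0$ and $\theta\to1-\rho_0$. ∎

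#### A.1.1 Key Auxiliary Lemma

**Lemma 10 (One head).** *Let $Y\in\mathbb R^{p\times n}$ have independent columns $y_i\sim\mathcal N(0,D_iI/p)$, with arbitrary $D_i>0$. In this lemma, define $\kappa$, $u_i$ and $\theta$ by*
$$u_i=\frac{D_i}{D_i+\kappa},\qquad\frac\lambda\kappa+\frac1p\sum_iu_i=1,\qquad\theta=1-\frac1p\sum_iu_i^2 .$$
*Let $t\ge1$, and suppose $\zeta=\sqrt{t/p}\le c\theta^2$. With probability at least $1-7ne^{-2t}$, for all $i$ we have $\|y_i\|^2=(1\pm C\zeta)D_i$, and the columns $\psi_i$ of $\psi(Y)$ satisfy*
$$\langle\psi_i,y_i\rangle=\Big(1\pm\frac{C\zeta}{\theta^2}\Big)\frac{\|y_i\|^2}{\kappa+D_i},\qquad\|\psi_i\|^2=\Big(1\pm\frac{C\zeta}{\theta^2}\Big)\frac{\|y_i\|^2}{\theta(\kappa+D_i)^2}.$$

*Proof.* The bound on $\|y_i\|^2$ is (F2). Dividing $Y$ by $\sqrt\kappa$, and $\lambda$ and the $D_i$ by $\kappa$, we may assume $\kappa=1$. Then
$$1=\lambda+\frac1p\sum_iu_i,\qquad\theta=\lambda+\frac1p\sum_iu_i(1-u_i).\tag{13}$$
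Write $y_i=\sqrt{D_i/p}\,\gamma_i$ with $\gamma_i$ standard Gaussian. Let $Q=(\lambda I+YY^*)^{-1}$, and let $Q_i$ be the same matrix with column $i$ of $Y$ removed.

**Bounding the resolvents.** We show that $\|Q_i\|\le M:=800/\theta^2$ with probability at least $1-e^{-2t}$. This is immediate if $\lambda\ge\theta/4$.

Otherwise, put $e_j=\min\{1,2D_j\}\ge u_j(2-u_j)$. By (13),
$$\frac1p\sum_je_j\ge1+\theta-2\lambda\ge1+\theta/2 .$$
The hypothesis on $\zeta$ implies $p\theta\ge8$, so $L:=\lfloor\sum_{j\ne i}e_j\rfloor\ge p(1+\theta/4)$.

The function $f(e)=\lambda_{\min}(\sum_{j\ne i}e_j\gamma_j\gamma_j^*)^{1/2}$ is concave in $e$. The vector $(e_j)_{j\ne i}$ is a convex combination of $0/1$ vectors with at least $L$ ones. Thus (F1) gives
$$\mathbb Ef(e)\ge\sqrt L-\sqrt p\ge\theta\sqrt p/10 .$$
Since $e_j\le1$, $f(e)$ is $1$-Lipschitz in the Gaussian entries. So $f(e)\ge\theta\sqrt p/20$ with probability at least $1-e^{-2t}$. As $D_j\ge e_j/2$, we obtain $\sum_{j\ne i}y_jy_j^*\succeq(\theta^2/800)I$.

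**Quadratic forms.** For $\ell=1,2$, let
$$T_\ell=p^{-1}\,\mathrm{tr}\,Q^\ell,\qquad T_{\ell i}=p^{-1}\gamma_i^*Q_i^\ell\gamma_i .$$
Put $\xi=M\zeta$, which is small by hypothesis. Eigenvalue interlacing gives $0\le\mathrm{tr}\,Q_i^\ell-\mathrm{tr}\,Q^\ell\le M^\ell$. Moreover, $\|Q_i\|_F\le M\sqrt p$ and $\|Q_i^2\|_F\le M(pT_2+M^2)^{1/2}$. Applying (F2) conditionally on $Q_i$, with $x=2t$, we get for all $i$
$$|T_{1i}-T_1|\le C\xi,\qquad|T_{2i}-T_2|\le C\big(\xi\sqrt{T_2}+\xi^2\big).\tag{14}$$

**Solving for the traces.** Sherman–Morrison gives $\psi_i=Qy_i=Q_iy_i/(1+D_iT_{1i})$. Hence
$$\langle\psi_i,y_i\rangle=\frac{D_iT_{1i}}{1+D_iT_{1i}},\qquad\|\psi_i\|^2=\frac{D_iT_{2i}}{(1+D_iT_{1i})^2}.\tag{15}$$
Taking the trace of $Q(\lambda I+YY^*)=I$ gives
$$1=\lambda T_1+\frac1p\sum_i\frac{D_iT_{1i}}{1+D_iT_{1i}} .$$
By comparison with (13), the numbers $T_1,T_{11},\dots,T_{1n}$ cannot all exceed $1$, and cannot all be below $1$. By (14), they all equal $1\pm C\xi$.

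It follows that $T_2\ge T_1^2\ge1/4$, so (14) gives $T_{2i}=(1\pm C\xi)T_2$. Taking the trace of $Q^2(\lambda I+YY^*)=Q$ and using (13) and (15),
$$T_1=\lambda T_2+\frac1p\sum_i\|\psi_i\|^2=(1\pm C\xi)\,T_2\,\theta .$$
Thus $T_{2i}=(1\pm C\xi)/\theta$. Substituting into (15) proves the lemma. ∎

### A.2 Companion to Section 2.2

*Proof of Theorem 4.* The hypotheses give $n\le cd$. For any $B$, the matrix $B_\parallel$ is block diagonal in the basis $[U_1,\dots,U_K]$ after sorting the columns. Hence $\|B_\parallel\|\le\|B\|$ and $\|B_\perp\|\le2\|B\|$.

**The good event.** By (F3), and then (F1) conditionally on the labels, the following hold for all $k$ with probability at least $1-CKe^{-t}$:

- $n_k\le Ct\le p$, and the singular values of $A_k$ are $1\pm C\sqrt{t/p}\in[1/2,3/2]$;
- $\|U_k^*\Delta\|\le w:=C\sigma\sqrt{(n+p)/d}$;
- $\|\Delta\|\le C\sigma$, and $\|P_X\Delta\|\le C\sigma\sqrt{(n+t)/d}\le C\sigma\sqrt{t/p}$;
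- if $n>20p$, the $p$-th singular value of $U_k^*\Delta_\perp$ is at least $\frac\sigma2\sqrt{n/d}$.

The last item uses that $U_k^*\Delta_\perp$ has $n-n_k\ge19n/20$ independent Gaussian columns.

**One head.** Put
$$E=\nabla R^c-\sum_kU_k\psi(U_k^*X)-(\lambda I+XX^*)^{-1}\Delta_\perp .$$
Listing the columns in $J_k$ first, write $U_k^*X=[A_k,0]$ and $U_k^*\Delta=[W_k',W_k'']$. Then
$$U_k^*E=\psi(Y_k)-\big[\psi(A_k),\ (\lambda I+A_kA_k^*)^{-1}W_k''\big].$$
If $P_k$ projects onto $\ker A_k^*$, then $\|(\lambda I+A_kA_k^*)^{-1}-\beta P_k\|\le4$. So Lemma 11 below, with $a=1/2$, gives
$$\|U_k^*E\|\le b:=C(w+\beta^2w^3).$$

**Combining the heads.** Since $E_\parallel$ is block diagonal, $\|E_\parallel\|\le b$. The second block of $U_k^*E$ is a $p\times p$ matrix times $W_k''$. Therefore
$$E_\perp^*E_\perp\preceq b^2\sum_k\Pi_k,$$
where $\Pi_k$ projects onto the row space of $U_k^*\Delta_\perp$.

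If $n\le20p$, then $\|\sum_k\Pi_k\|\le K\le21d/(n+p)$. If $n>20p$, then
$$\sum_k\Pi_k\preceq\frac{4d}{\sigma^2n}\sum_k\Delta_\perp^*U_kU_k^*\Delta_\perp=\frac{4d}{\sigma^2n}\Delta_\perp^*\Delta_\perp\preceq\frac{Cd}{n+p}\,I .$$
In both cases,
$$\|E\|\le Cb\sqrt{\frac d{n+p}}\le C\Big(\sigma+\beta^2\sigma^3\frac{n+p}d\Big).$$
Finally, every singular value $s$ of $A_k$ satisfies $|s/(\lambda+s^2)-s/(1+\lambda)|\le C\sqrt{t/p}$. This bounds the block diagonal matrix $\sum_kU_k\psi(U_k^*X)-X/(1+\lambda)$ and proves (6).

**The step.** Let $H=I-\lambda(\lambda I+XX^*)^{-1}$. Then
$$Z^+-Z_\parallel=H\Delta_\perp-\frac{\lambda X}{1+\lambda}-\lambda(\nabla R^c-N).$$
The matrix $H$ is a contraction, satisfies $H=HP_X$, and commutes with each $U_kU_k^*$. Hence $\|H\Delta_\perp\|=\|(H\Delta)_\perp\|\le2\|P_X\Delta\|$. Together with $\|X\|\le3/2$ and (6), this gives (7). ∎

#### A.2.1 Key Auxiliary Lemma

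**Lemma 11.** *Suppose every nonzero singular value of $B$ is at least $a$, and $\|W\|\le w$. Let $P$ and $P'$ project onto $\ker B^*$ and $\ker B$. For every $\beta>0$,*
$$\|\psi(B+W)-\psi(B)-\beta PWP'\|\le5w/a^2+3\beta^2w^3 .$$

*Proof.* We use the Hermitian dilation $\mathcal H(Y)=\begin{bmatrix}0&Y\\Y^*&0\end{bmatrix}$. The matrix $\psi(Y)$ is the upper right block of the entrywise real part of $(\mathcal H(Y)-\mathrm i\sqrt\lambda\,I)^{-1}$. Taking real parts or blocks does not increase the operator norm.

Let $G$ and $G_0$ be these resolvents at $B+W$ and at $B$. Both have norm at most $\sqrt\beta$. With $S=\mathcal H(W)$,
$$G-G_0=-G_0SG_0+G_0SG_0SG_0-G_0SG_0SG_0SG .$$
Write $G_0=G_1+\mathrm iG_2$ with $G_1,G_2$ real, and let $\Pi=\mathrm{diag}(P,P')$. The spectral theorem gives
$$\|G_1\|\le1/a,\qquad\|G_2\|\le\sqrt\beta,\qquad\|G_2-\sqrt\beta\,\Pi\|\le\sqrt\lambda/a^2 .$$

The first term has real part $G_2SG_2-G_1SG_1$, which is within $3w/a^2$ of $\beta\Pi S\Pi$. The upper right block of $\beta\Pi S\Pi$ is $\beta PWP'$.

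In the second term, replace the three factors $G_0$ by $\mathrm iG_2$ one at a time. This changes the term by at most $3\beta w^2/a$ and leaves a purely imaginary matrix.

The third term has norm at most $\beta^2w^3$. Since $3\beta w^2/a\le\frac32(w/a^2+\beta^2w^3)$, the lemma follows. ∎

## B Technical Details for Section 3

### B.1 Companion to Section 3.1

*Proof of Theorem 6.* Both lower bounds use the identity
$$\langle MY,Y\Omega\rangle=\mathrm{tr}(Y^*MY\Omega)=0\qquad\text{when }M=M^*\text{ and }\Omega=-\Omega^* .\tag{16}$$

**Part (a).** Take $\Omega=Z_\parallel^*Z_\perp-Z_\perp^*Z_\parallel$. Then $\langle Z_\parallel,Z\Omega\rangle=-\frac12\|\Omega\|_F^2$. By (16),
$$\tfrac12\|\Omega\|_F^2\le\mathrm{dist}(Z_\parallel,\mathcal G(Z))\,\|Z\Omega\|_F .$$
Cauchy–Schwarz then gives
$$\mathbb E\,\mathrm{dist}^2(Z_\parallel,\mathcal G(Z))\ge\frac{(\mathbb E\|\Omega\|_F^2)^2}{4\,\mathbb E\|Z\Omega\|_F^2}.\tag{17}$$

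Let $a_i$ and $b_i$ be the columns of $Z_\parallel$ and $Z_\perp$. Put $\mu_1=1+\tau$ and $\mu_0=(K-1)\tau$, so that $\mu_0+\mu_1=1+\sigma^2$. Averaging over the label,
$$\mathbb Ea_ia_i^*=\mu_1I/d,\qquad\mathbb Eb_ib_i^*=\mu_0I/d,\qquad\mathbb Ea_ib_i^*=0 .$$
Hence $\mathbb E\Omega_{ij}^2=2\mu_0\mu_1/d$ for $i\ne j$.

Column $j$ of $Z\Omega$ is $\sum_{i\ne j}z_i\Omega_{ij}$. Given $(a_j,b_j)$, its terms are i.i.d. with mean $(\mu_1b_j-\mu_0a_j)/d$. The expected squared norm of this mean is $(1+\sigma^2)\mu_0\mu_1/d^2$.

Given also $s_i$, the pair $(z_i,\Omega_{ij})$ is centered Gaussian, and $\mathbb E\|z_i\|^2=1+\sigma^2$. Centered jointly Gaussian scalars satisfy $\mathbb E[x^2y^2]\le3\,\mathbb Ex^2\,\mathbb Ey^2$. So $\mathbb E\|z_i\Omega_{ij}\|^2\le6(1+\sigma^2)\mu_0\mu_1/d$, and
$$\mathbb E\|Z\Omega\|_F^2\le n(n-1)(1+\sigma^2)\,\mu_0\mu_1\,\frac{6d+n}{d^2}.$$
Substitute into (17), and use $\mathbb E\|Z_\perp\|_F^2=n\mu_0$ and $\mu_1\ge1$.

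**Part (b).** Almost surely, every $A_k$ has full rank. Fix such a realization; the implied constants below may depend on it. Consider head $k$, and list the columns in $J_k$ first, so that $Y_k=[Y',Y'']$ and $U_k^*Z_\parallel=[Y',0]$. Here $Y'\to A_k$ as $\sigma\to0$, and $Y''/\sigma$ is fixed.

Apply Lemma 11 with $B=[A_k,0]$ and $W=U_k^*\Delta$. We have $PWP'=[0,PY'']$: either $n_k\le p$ and $P'$ selects the second block, or $n_k>p$ and $P=0$. Therefore
$$U_k^*(Z^+-Z_\parallel)=[0,Y'']-\lambda\psi(Y_k)=[0,(I-P)Y'']+O(\sigma^{3/2}).$$
This proves that the first limit is $\|P_X\Xi_\perp\|_F$. Since $Z^+\in\mathcal S(Z)$, it also bounds the distance from above.

For the lower bound, put $L=(Y')^\dagger Y''$ and
$$T=Y_k\begin{bmatrix}0&-L\\L^*&0\end{bmatrix}=[Y''L^*,\,-Y'L].$$
By (16), every symmetric $M_k$ satisfies
$$\|[Y',0]-M_kY_k\|_F^2\ge2\langle[Y',0],T\rangle-\|T\|_F^2=\|Y'(Y')^\dagger Y''\|_F^2-\|Y''L^*\|_F^2 .$$
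As $A_k$ has full rank, $Y'(Y')^\dagger\to I-P$ and $L=O(\sigma)$. The right side is therefore $\|(I-P)Y''\|_F^2+o(\sigma^2)$. Summing over $k$ gives the second limit.

Finally, $I-P$ has rank $\min\{n_k,p\}$ and is independent of the $n-n_k$ columns of $Y''$. This gives the mean square. The last claim follows from $\mathbb E\|\Xi_\perp\|_F^2=n(1-1/K)$. ∎

### B.2 Companion to Section 3.2

*Proof of Theorem 7.* Fix a head and put $D=\Sigma_k+\tau I$. Gaussian conditioning gives $U_k^*\mathbb E[X\mid Z]=Y_k(I-\tau D^{-1})$. The error in this head is therefore
$$\tau Y_kD^{-1}-\eta\,\psi(Y_k).$$
Since $\psi(YO)=\psi(Y)O$ for orthogonal $O$, we may assume that $D$ is diagonal. Divide $Y_k$ by $\sqrt\tau$, and divide $D$, $\lambda$ and $\eta$ by $\tau$. This divides the squared error by $\tau$. Now all $D_j\ge1$, at most $m$ of them differ from $1$, and $\eta=\lambda+n/p\in[n/p,\,2n/p]$.

Let $\kappa,u_j,\theta$ be as in Lemma 10, so that $\kappa=\lambda+p^{-1}\sum_j\kappa u_j$. From $\kappa u_j\le\min\{D_j,\kappa\}$, we get $\kappa\le\eta+\kappa m/p$. From $u_j\ge1/(1+\kappa)$ and $p^{-1}\sum_ju_j\le1$, we get $1+\kappa\ge n/p$, and then
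$$\kappa\ge\lambda+\frac np\cdot\frac{\kappa}{1+\kappa}\ge\eta-1 .$$
Hence
$$1+\kappa=(1\pm C\nu)\,\eta,\qquad1-\theta\le\frac mp+\frac{n}{p(1+\kappa)^2}\le\nu .$$

Apply Lemma 10. If $D_j=1$, then $\|y_j\|^2$, $\eta\langle\psi_j,y_j\rangle$ and $\eta^2\|\psi_j\|^2$ all equal $1\pm C\nu$. So $\|y_j-\eta\psi_j\|^2\le C\nu$. Each of the other columns, of which there are at most $m$, satisfies
$$\|y_j/D_j-\eta\psi_j\|^2\le C(1+\eta^2/\kappa)\le Cn/p .$$
The total is at most $C\nu n$. Undoing the scaling and summing over the heads gives $C\nu nK\tau=C\nu n\sigma^2$. The failure probability is at most $7nKe^{-2t}\le Ce^{-t}$. ∎

### B.3 Companion to Section 3.3

*Proof of Theorem 8.* **Part (a).** Condition on the labels and write $\Delta=\sigma\Xi$. The columns of $U_k^*X$ are independent nondegenerate Gaussian vectors, so this matrix almost surely has full rank and no zero column.

Given any sequence $\sigma\to0$, pass to a subsequence on which $b=\lambda/(1+\lambda)$ converges in $[0,1]$. We have
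$$(1+\lambda)\psi(Y)=\big(bI+(1-b)YY^*\big)^{-1}Y=Y\big(bI+(1-b)Y^*Y\big)^{-1}.$$
The first expression if $n\ge p$, and the second if $n<p$, is continuous at every full-rank $Y$ and every $b\in[0,1]$. Hence $(1+\lambda)g_i$ converges almost surely to a vector $\bar g_i$ that depends only on $X$.

For each head, $Y^*$ times the limiting expression is positive semidefinite and has the same kernel as $Y=U_k^*X$. So $\langle\bar g_i,x_i\rangle>0$, and in particular $\bar g_i\ne0$.

The vector $(Z_\perp)_i/\sigma=(\Xi_\perp)_i$ is independent of $X$ and isotropic in a space of dimension $d-p$. Its expected squared cosine with $\bar g_i$ is at most $1/(d-p)$. Bounded convergence finishes the proof.

**Part (b): the clean tokens.** Let $B_k$ have columns $V_k^*x_j$ for $j\notin J_k$. We claim that, with the stated probability,
$$\|B_kv\|\ge a\|v\|\quad\text{for all }k\text{ and }v,\qquad a=\sqrt\mu/2 .\tag{18}$$

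In case (i), (F3) and (F1) show that every $A_l$ is injective with singular values at least $1/2$, except with probability $CKe^{-cp}$. Splitting $v$ by classes,
$$\|B_kv\|=\min_y\Big\|U_ky+\sum_{l\ne k}U_lA_lv_l\Big\|\ge\sqrt\mu\,\|v\|/2 .$$

In case (ii), condition on the labels. The columns of $B_k$ are independent centered Gaussian vectors. Each covariance has norm at most $1/p$ and trace $1-\|U_k^*U_{s_j}\|_F^2/p\ge\mu$. Shrink the columns so that each trace equals $\mu$, and call the result $\tilde B$. It suffices to prove (18) for $\tilde B$.

For a unit vector $v$, the covariance of $\tilde Bv$ has trace $\mu$ and norm at most $1/p$. By (F2), $\|\tilde Bv\|^2=(1\pm\frac14)\mu$ except with probability $2e^{-c_1\mu p}$, for a universal $c_1>0$. By (F4), $\|\tilde B^*\tilde B-\mu I\|\le\mu/2$ except with probability $2\cdot9^ne^{-c_1\mu p}$. Since $n\le c\mu p$, a union bound over $k$ gives (18).

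**Part (b): the step.** By (18), the kernel of $V_k^*X$ is exactly the coordinate subspace indexed by $J_k$. Apply Lemma 11 to each head, and use $\|\psi(V_k^*X)\|\le1/a$. This gives
$$\lambda\nabla R^c(Z\mid V)=\tilde\Delta+E,\qquad\|E\|\le K\Big(\frac\lambda a+\frac{5\lambda\|\Delta\|}{a^2}+3\beta\|\Delta\|^3\Big),$$
where column $i$ of $\tilde\Delta$ is the projection of $\delta_i$ onto $(\mathrm{im}\,U_{s_i}+\mathrm{im}\,X)^\perp$.

Column $i$ of $Z_\perp-\tilde\Delta$ is the projection of $\delta_i$ onto a space of dimension at most $n$ that does not depend on $\Delta$. So $\mathbb E_\Delta\|Z_\perp-\tilde\Delta\|_F^2\le n^2\sigma^2/d$.

In both cases $n\le d$, so (F1) gives $\mathbb E\|\Delta\|^6\le C\sigma^6$. Hence
$$\mathbb E_\Delta\|E\|_F^2\le n\,\mathbb E_\Delta\|E\|^2\le CnK^2\sigma^3/\mu^2 .$$
Since $Z^+-Z_\parallel=(Z_\perp-\tilde\Delta)-E$, the theorem follows. ∎

## C Generic Concentration Inequalities

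Throughout, $x>0$.

**(F1) Gaussian matrices** (Vershynin, 2012, Theorem 5.32 and Proposition 5.34). For an $L\times m$ standard Gaussian matrix with $L\ge m$,
$$\sqrt L-\sqrt m\le\mathbb Es_{\min}\le\mathbb Es_{\max}\le\sqrt L+\sqrt m .$$
A $1$-Lipschitz function of the entries, such as a singular value, exceeds its mean by more than $\sqrt{2x}$ with probability at most $e^{-x}$. The same holds below the mean.

**(F2) Quadratic forms** (Laurent and Massart, 2000, Lemma 1). If $B\succeq0$ and $\gamma$ is standard Gaussian, then with probability at least $1-2e^{-x}$,
$$|\gamma^*B\gamma-\mathrm{tr}\,B|\le2\|B\|_F\sqrt x+2\|B\|x .$$

**(F3) Class sizes** (Bernstein's inequality). With probability at least $1-2e^{-x}$, we have $|n_k-n/K|\le C(\sqrt{xn/K}+x)$.

**(F4) Nets** (Vershynin, 2012, Lemmas 5.2 and 5.4). The unit sphere of $\mathbb R^m$ contains a set $\mathcal N$ of at most $9^m$ points such that $\|B\|\le2\max_{v\in\mathcal N}|v^*Bv|$ for every symmetric $B$.
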